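# A blind spot of constrained likelihood tests for locally stationary Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deschatre, Gruet and Lotz test whether the reproduction rate $g$ of a Hawkes process is constant by comparing two maximum likelihood fits whose interaction coefficients are constrained to be non-negative. We determine the order of the worst-case cost of this constraint. In an explicit linear network with $K$ components, we construct a local null and a local alternative on which $g$ varies by order $\sqrt{K/T}$. Under these two sequences, the joint limit laws as $T\to\infty$ of the fits, their zeros and the likelihood ratio are within $Ce^{-cK}$ in total variation. A test that is asymptotically an almost everywhere continuous function of these quantities, and that holds its level along local nulls, is therefore nearly powerless there for large $K$. Yet variations of order $1/\sqrt{KT}$ can be detected from the same data. This loss, of the order of the square root of the number of null coefficients, is the largest possible in regular models at fixed degree and level. We also disprove the conditional chi-squared bound that these authors state for null coefficients. We prove an unconditional Chernoff substitute, asymptotically valid at a fixed null parameter of any regular model.

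**Mathematics Subject Classification (2020):** 62F03, 62F05, 62F30, 60G55.

**Keywords:** Hawkes processes, locally stationary process, boundary nuisance parameters, lower bounds.

## 1. Introduction

### 1.1. Context and motivation

A linear locally stationary Hawkes process with $K$ components, observed on $[0,T]$, has intensities
$$\lambda_{k,t}=\mu_k(t/T)+g(t/T)\sum_{l=1}^K\int_{[0,t)}\varphi_{kl}(t-s)\,dN_{l,s}.\tag{1}$$
The baselines $\mu_k$ describe exogenous activity, and the reproduction rate $g$ describes the strength of the feedback. Deschatre, Gruet and Lotz (2025), hereafter DGL, ask whether $g$ is constant. They maximise the likelihood twice, with $g$ constant and with $g$ a polynomial of degree $d$. At an interior null parameter, they show that the likelihood ratio statistic $\Lambda_T$ has a $\chi^2(d)$ limit.

In a network, many interactions are absent. Since kernels must be non-negative, each absent interaction is a nuisance parameter on the boundary. DGL address this by counting the number $\hat k_T$ of coefficients that vanish in the constant fit and are positive in the polynomial fit. Their Corollary 2 asserts that, in large samples,
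$$\mathbb P(\Lambda_T>x\mid \hat k_T=k)\le S_{d+k}(x),\tag{2}$$
where $S_n$ is the survival function of $\chi^2(n)$. The resulting test needs only the output of the two optimisations. It avoids the Fisher information matrix, which has of order $K^4$ entries, and DGL regard the associated loss of power as moderate.

We ask how well any test can do with that output.

### 1.2. Contributions

All limits are taken as $T\to\infty$ in a fixed model. A model is called *regular* if it satisfies the usual quadratic approximation, stated as Assumption 1. We write $m$ for the number of coefficients on the boundary.

Our main result, Theorem 1, is a lower bound. In a network with $m\asymp K^2$, a constant reproduction rate and one that varies by $c\sqrt{K/T}$ produce almost the same limit law for the entire output. No recalibration in the sense of Definition 1 can separate them, even if the Fisher information is supplied. A test that also uses the gradient of the likelihood detects variations of order $1/\sqrt{KT}$. Enlarging this network thus makes the problem easier and the constrained fits less informative. The loss factor $K\asymp\sqrt m$ matches an upper bound valid in all regular models.

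We then examine the correction (2).

* Along a local null, both fits can have exactly the same zeros while $\Lambda_T$ is nearly as large as the total number of these zeros (Theorem 2). Counting only the zeros that disappear cannot give a uniformly valid test.
* Inequality (2) is false even at a fixed null parameter, already for $K=5$. Given $\hat k_T=1$, the limit law of $\Lambda_T$ can be arbitrarily close to $\chi^2(d+m-2)$, whereas $\chi^2(d+m)$ is a trivial upper bound (Theorem 3).
* At a fixed null parameter of a regular model, $d+\hat k_T$ degrees of freedom do give an unconditionally valid test once the chi-squared tail is replaced by its Chernoff bound (Theorem 4).

### 1.3. Relation to other works and principle of the proof

The reduction of boundary problems to Gaussian projections is classical; see Self and Liang (1987) and Andrews (2001). DGL derive (2) from Lotz (2024), who uses the data-dependent degrees of freedom of Susko (2013). Al Mohamad et al. (2020) and Cox and Shi (2023) show that counting all active constraints calibrates the distance to a polyhedral null. Their argument supplies our upper bound.

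It is known that particular procedures fail near a boundary. Andrews (2000) shows this for the bootstrap, and Shedden and Ekvall (2026) for profile score statistics. Cavaliere et al. (2025), Bertinelli Salucci (2026) and Lee et al. (2026) study the calibration of likelihood ratios with constrained nuisance parameters. Ketz (2018) restores asymptotic normality by an unconstrained Newton step, which we use as a benchmark; see also Fry (2026).

The closest negative results in high dimension are those of Chatterjee (2014) and Wei et al. (2019). They show, respectively, that constrained least squares and the likelihood ratio test over cones can miss the minimax rate. Each concerns one specified estimator or statistic. Theorem 1 bounds the information in the joint limit law of both fits, so it also covers their subsequent corrections. We know of no earlier bound of this kind.

The mechanism is related to the self-regularisation of non-negative least squares described by Slawski and Hein (2013) and Meinshausen (2013). A null coefficient can absorb positive noise but not negative noise, so it leaves a residual with negative mean. Many such residuals together force the estimate of a correlated, truly positive coefficient to be exactly zero. We arrange for the omitted interaction to resemble a trend in $g$.

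Theorem 4 uses a nonlinear Gaussian change of variables, in the spirit of Ramer (1974). For a single cone, related exponential identities follow from the Steiner formula of McCoy and Tropp (2014).

## 2. Setting

### 2.1. Model and assumptions

Fix $d\ge1$. Let $\mathcal P_d^\circ$ be the space of polynomials of degree at most $d$ with zero integral on $[0,1]$, equipped with the $L^2[0,1]$ norm $\|\cdot\|$. Consider a parametric model (1) with parameter $\vartheta=(\beta,\theta,\eta)$, where

* $\theta=g-\int_0^1g\in\mathcal P_d^\circ$ is the parameter under test;
* $\eta\in\mathbb R_+^m$ collects the coefficients that vanish at a reference null point $\vartheta^*=(\beta^*,0,0)$;
* $\beta\in\mathbb R^p$ collects the other parameters, including $\int_0^1g$.

Put $H_1=\mathbb R^p\times\mathcal P_d^\circ\times\mathbb R_+^m$ and $H_0=H_1\cap\{\theta=0\}$. The parameter space $\Theta$ is compact and coincides with $\vartheta^*+H_1$ near $\vartheta^*$. For $h\in H_1$, let $\mathbb P_{T,h}$ be the law under $\vartheta^*+h/\sqrt T$, and let $\theta(h)$ be the middle component of $h$. Thus $\|g-\int g\|=\|\theta(h)\|/\sqrt T$ under $\mathbb P_{T,h}$.

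The log-likelihood is
$$\mathcal L_T(\vartheta)=\sum_l\Big(\int_0^T\log\lambda_{l,t}(\vartheta)\,dN_{l,t}-\int_0^T\lambda_{l,t}(\vartheta)\,dt\Big).$$
Let $\hat\vartheta_T^0$ and $\hat\vartheta_T^1$ maximise it over $\Theta\cap\{\theta=0\}$ and $\Theta$. Let $A_T^i=\{j:\hat\eta^i_{j,T}>0\}$ be their supports, and set
$$\Lambda_T=2\big(\mathcal L_T(\hat\vartheta^1_T)-\mathcal L_T(\hat\vartheta^0_T)\big),\qquad \hat k_T=|A_T^1\setminus A_T^0|,\qquad \hat z_T=m-|A_T^0|.$$
The *output* of the procedure is
$$O_T=\big(\sqrt T(\hat\vartheta_T^0-\vartheta^*),\ \sqrt T(\hat\vartheta_T^1-\vartheta^*),\ \Lambda_T,\ A_T^0,\ A_T^1\big).$$

**Assumption 1 (Regularity).** The intensities are positive and $\mathcal L_T$ is twice continuously differentiable on $\Theta$. There is a positive definite matrix $I$ such that, under $\mathbb P_{T,0}$:

1. both fits converge in probability to $\vartheta^*$;
2. $T^{-1/2}\nabla\mathcal L_T(\vartheta^*)$ converges in law to $\mathcal N(0,I)$;
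3. for every $\varepsilon_T\to0$, $T^{-1}\nabla^2\mathcal L_T(\vartheta)\to-I$ in probability, uniformly over $\vartheta\in\Theta$ with $|\vartheta-\vartheta^*|\le\varepsilon_T$.

These are the three facts on which the asymptotic theory of DGL rests. The next proposition is the classical reduction, with the supports included.

**Proposition 1.** *Grant Assumption 1 and let $h\in H_1$. Let $Z\sim\mathcal N(I^{1/2}h,\mathrm{Id})$ and let $\Pi_i$ be the projection onto the cone $I^{1/2}H_i$. Then $\mathbb P_{T,h}$ is contiguous to $\mathbb P_{T,0}$, and under $\mathbb P_{T,h}$ the law of $O_T$ converges to the law $Q_h$ of*
$$\big(I^{-1/2}\Pi_0Z,\ I^{-1/2}\Pi_1Z,\ \Lambda,\ A^0,\ A^1\big).$$
*Here $\Lambda=|\Pi_1Z|^2-|\Pi_0Z|^2$, and $A^i$ is the support of the $\eta$-component of $I^{-1/2}\Pi_iZ$.*

**Definition 1.** A test $\phi_T$ is *based on the fits* if $\phi_T-\phi(O_T)\to0$ in $\mathbb P_{T,0}$-probability, for some measurable $[0,1]$-valued $\phi$ that is continuous $Q_0$-almost everywhere. A test has *local level* $\alpha$ if $\limsup_T\mathbb E_{T,h}\phi_T\le\alpha$ for every $h\in H_0$.

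The laws $Q_h$ are images of equivalent Gaussian measures, so they are mutually absolutely continuous. A test based on the fits therefore satisfies
$$\mathbb E_{T,h}\phi_T\to\int\phi\,dQ_h\qquad\text{for all }h\in H_1.\tag{3}$$

**Remark 1.** The function $\phi$ may depend on $\vartheta^*$ and $I$. The definition includes the test of DGL, and more generally the comparison of $\Lambda_T$ with any positive threshold determined by $A_T^0$, $A_T^1$ and $I$. Local level $\alpha$ is necessary for asymptotic control of the type I error uniformly near $\vartheta^*$.

We need two benchmarks. Let $q_n(\alpha)$ solve $S_n(q)=\alpha$, and define the standardised signal $\Delta(\theta)\geq 0$ by
$$\Delta(\theta)^2=\min\{h^\top Ih:\ \theta(h)=\theta\},$$
with no sign constraint on $h$. Put $\hat I=-T^{-1}\nabla^2\mathcal L_T(\hat\vartheta^0_T)$. Let $\tilde\theta_T$ be the $\theta$-component of the Newton step $\hat\vartheta_T^0+(T\hat I)^{-1}\nabla\mathcal L_T(\hat\vartheta_T^0)$. Let $W_T$ be $T\Delta(\tilde\theta_T)^2$, computed with $\hat I$ in place of $I$.

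**Proposition 2.** *Grant Assumption 1 and let $\alpha\in(0,1)$.*

*(a) Under $\mathbb P_{T,h}$, $W_T$ converges to a $\chi^2(d)$ law with non-centrality $\Delta(\theta(h))^2$.*

*(b) The test $\{\Lambda_T>q_{d+\hat z_T}(\alpha)\}$ is based on the fits and has local level $\alpha$. Its limiting power is at least $1-\alpha$ whenever $\Delta(\theta(h))>2\sqrt{q_{d+m}(\alpha)}$.*

Part (a) is standard (see Ketz, 2018), and the level in (b) is due to Al Mohamad et al. (2020) and Cox and Shi (2023). For fixed $d$ and $\alpha$, restricting oneself to the fits thus costs at most a factor of order $\sqrt m$ in signal size.

### 2.2. Two networks

All kernels in our examples are multiples of $\mathbf 1_{(0,1]}$. A component therefore acts through its *window count*, the number of its events in $[t-1,t)$. The Bernstein coefficients of $g$ range over $[1/2,3/2]$ and those of $\eta$ over $[0,1]$. The reference point has $g\equiv1$ and $\eta=0$.

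**The star network.** There are $n$ leaves, one hub and $n$ receivers, so $K=2n+1$. The leaves are Poisson processes of rate $1/n$, with window counts $Y_{1,t},\dots,Y_{n,t}$. The hub has window count $Y_{0,t}$, and receiver $r$ has window count $X_{r,t}$. Their intensities are
$$\lambda_{\mathrm{hub},t}=1+\frac tT+g\Big(\frac tT\Big)\sum_{j=1}^nY_{j,t},\qquad \lambda_{r,t}=\nu_r+g\Big(\frac tT\Big)\Big(\frac12X_{r,t}+\sum_{j=0}^n\eta_{rj}Y_{j,t}\Big).\tag{4}$$
The unknowns are $g$, the baselines $\nu_r\in[1/2,2]$ with reference value $1$, and the $m=n(n+1)$ coefficients $\eta_{rj}$.

**Single-receiver networks.** Fix $\kappa>0$ and polynomials $f_1,\dots,f_m$ with zero integral and $\sup_{[0,1]}|f_j|<1$. There are $m$ Poisson sources, with known rates $\kappa(1+f_j(t/T))$ and window counts $Y_{j,t}$. One receiver, with window count $X_t$, has intensity
$$\lambda_t=\kappa+g\Big(\frac tT\Big)\Big(\frac12X_t+\sum_{j=1}^m\eta_jY_{j,t}\Big).\tag{5}$$
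Here $K=m+1$, and the unknowns are $g$ and $\eta$.

In both cases the interaction matrix is triangular, and its spectral radius times $\sup g$ is at most $3/4$.

**Proposition 3.** *The networks (4) and (5) satisfy Assumption 1.*

### 2.3. A lower bound for tests based on the fits

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds in the star network, for all $n,d\ge1$.*

*(i) For every $\theta\in\mathcal P_d^\circ$, we have $c\sqrt K\|\theta\|\le\Delta(\theta)\le\sqrt K\|\theta\|$.*

*(ii) There are $h^0\in H_0$ and $h^1\in H_1$ such that*
$$\|\theta(h^1)\|\ge c\sqrt K\qquad\text{and}\qquad d_{\mathrm{TV}}(Q_{h^0},Q_{h^1})\le Ce^{-cK}.$$

*(iii) Under the null law $Q_{h^0}$, with probability at least $1-Ce^{-cK}$, we have $A^0=A^1$ and $\Lambda\ge cK^2$.*

Combining the theorem with (3), Proposition 2 and the bound $q_{d+m}(\alpha)\le(d+K^2)/\alpha$ gives the detection rates.

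**Corollary 1.** *Fix $\alpha\in(0,1/2)$ and $d\ge1$. There is a constant $C'=C'(\alpha,d)$ such that, in the star network and among the local alternatives $\mathbb P_{T,h}$:*

* *every test based on the fits with local level $\alpha$ has limiting power at most $\alpha+Ce^{-cK}$ against one alternative with $\|g-\int g\|\ge c\sqrt{K/T}$;*
* *one such test has limiting power at least $1-\alpha$ whenever $\|g-\int g\|\ge C'\sqrt{K/T}$;*
* *the test $\{W_T>q_d(\alpha)\}$ has local level $\alpha$, and limiting power at least $1-\alpha$ whenever $\|g-\int g\|\ge C'/\sqrt{KT}$.*

**Remark 2.** Under $h^0$, the hub acts weakly on every receiver. With high limiting probability, both fits estimate all these interactions as exactly zero, and the polynomial fit attributes the trend of the hub to $g$. By (iii), the limiting type I error of the DGL test $\{\Lambda_T>q_{d+\hat k_T}(\alpha)\}$ along $h^0$ tends to one as $K\to\infty$, for fixed $d$ and $\alpha$.

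### 2.4. Correcting the degrees of freedom

The threshold in Proposition 2(b) charges one degree of freedom for every zero of the constant fit. To first order this cannot be improved, even on the event that the two fits have the same zeros.

**Theorem 2.** *For every $d\ge1$ and $\varepsilon\in(0,1)$, there are a network (5) and $h\in H_0$ such that*
$$\liminf_{T\to\infty}\mathbb P_{T,h}\big(A_T^0=A_T^1,\ \ \hat z_T>1/\varepsilon,\ \ \Lambda_T>(1-\varepsilon)\hat z_T\big)\ge1-\varepsilon.$$
*Consequently, if a rule $\{\Lambda_T>t(\hat z_T,\hat k_T)\}$ has local level $\alpha<1$ in every network (5), then $\limsup_{z\to\infty}t(z,0)/z\ge1$.*

We now fix the null parameter at $\vartheta^*$, which is the setting of (2). The networks (5) satisfy Assumptions 1 to 4 of DGL, under which (2) is stated. They are linear, stable and smooth in $\eta$, and the fixed coefficient $1/2$ prevents two distinct kernels from being proportional.

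**Theorem 3.** *For every $d\ge1$, $m\ge4$ and $\varepsilon>0$, there is a network (5) with $m$ sources in which $\lim_T\mathbb P_{T,0}(\hat k_T=1)>0$ and*
$$\sup_{x>0}\Big|\lim_{T\to\infty}\mathbb P_{T,0}(\Lambda_T>x\mid\hat k_T=1)-S_{d+m-2}(x)\Big|<\varepsilon.$$
*In particular, (2) is false. In any regular model, $\lim_T\mathbb P_{T,0}(\Lambda_T>x\mid\hat k_T=k)\le S_{d+m}(x)$ for $x>0$, whenever the conditioning event has positive limiting probability.*

An unconditional form of (2) does hold. Let $\bar S_n(x)=(x/n)^{n/2}e^{-(x-n)/2}$ for $x\ge n$, and $\bar S_n(x)=1$ otherwise. This is the Chernoff bound on $S_n(x)$.

**Theorem 4.** *Under Assumption 1, for every $\alpha\in(0,1)$,*
$$\limsup_{T\to\infty}\mathbb P_{T,0}\big(\bar S_{d+\hat k_T}(\Lambda_T)\le\alpha\big)\le\alpha.$$

This $p$-value involves neither $I$ nor $m$. By Theorem 1(iii), its validity does not extend to all local nulls.

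## 3. Conclusion

### 3.1. Findings and perspectives

At a fixed null parameter, the counting rule of DGL can be repaired. When weak interactions are possible, the constrained fits themselves may discard the evidence for a varying reproduction rate, at a worst-case cost of order $\sqrt m$. That evidence remains in the gradient of the likelihood along the active constraints, and one unconstrained Newton step recovers it.

We have not optimised the constants, and Theorem 1 is informative only for large networks. It does not bear on the four-dimensional empirical study of DGL. We do not treat joint limits in $K$ and $T$, or tests that exploit asymptotically vanishing terms of $O_T$. We also leave open whether $\bar S$ can be replaced by $S$ in Theorem 4 at conventional levels such as $5\%$.

## 4. Proofs

### 4.1. Organisation of the proofs and notation

We first pass to the Gaussian limit and prove the propositions. Lemma 3 then yields Theorems 1 and 2. Theorems 3 and 4 have separate proofs.

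Throughout, $\xi$ is a standard Gaussian vector and $P_V$ is the orthogonal projection onto a subspace $V$. We write $V\ominus V'$ for the orthogonal complement of $V'$ in $V$.

A *configuration* consists of subspaces $F_0\subset F_1$ of a Euclidean space, with $\dim F_1-\dim F_0=d$, and vectors $v_1,\dots,v_m$ that are linearly independent modulo $F_1$. Let $C_i=F_i+\operatorname{cone}(v_1,\dots,v_m)$, with projection $\Pi_i$. Let $A^i(z)$ be the set of indices $j$ for which $v_j$ has a positive coefficient in $\Pi_iz$. Define $\hat k=|A^1\setminus A^0|$, $\hat z=m-|A^0|$ and
$$\Lambda(z)=|z-\Pi_0z|^2-|z-\Pi_1z|^2=|\Pi_1z|^2-|\Pi_0z|^2.$$

In Proposition 1, we may replace $I^{1/2}$ by any linear map $\sigma$ with $|\sigma(h)|^2=h^\top Ih$. Then $F_0$, $F_1$ and the $v_j$ are the images of the $\beta$-directions, the $(\beta,\theta)$-directions and the $\eta_j$-directions.

The cones and supports do not change if we multiply a $v_j$ by a positive number or add an element of $F_0$ to it. The triple $(\Lambda,A^0,A^1)$ is also unchanged by projecting everything onto $F_0^\perp$. When only this triple matters, we may thus use a *reduced* configuration, in which $F_0=\{0\}$ and the ambient dimension is $d+m$.

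A point $y=f+\sum_j\eta_jv_j$, with $f\in F_i$ and $\eta\ge0$, equals $\Pi_iz$ if and only if
$$z-y\perp F_i,\qquad\langle v_j,z-y\rangle\le0,\qquad\eta_j\langle v_j,z-y\rangle=0\quad\text{for all }j.\tag{6}$$
For any $y\in C_i$,
$$|z-y|^2\ge|z-\Pi_iz|^2+|y-\Pi_iz|^2.\tag{7}$$
Put $D(z)=\Pi_1z-\Pi_0z$. We have $\langle z,\Pi_iz\rangle=|\Pi_iz|^2$, and the squared distance to $C_i$ has gradient $2(z-\Pi_iz)$. Together with (7) for $i=1$ and $y=\Pi_0z$, this gives
$$\Lambda=\langle z,D\rangle,\qquad\nabla\Lambda=2D,\qquad|D|^2\le\Lambda.\tag{8}$$
In particular $\sqrt\Lambda$ is $1$-Lipschitz. Since $\Lambda$ is homogeneous of degree two, the set $\{\Lambda=x\}$ is Lebesgue-null for each $x>0$.

**Lemma 1.** *For $z$ outside a finite union of hyperplanes, $\langle v_j,z-\Pi_iz\rangle<0$ for $i=0,1$ and all $j\notin A^i(z)$. At such a point, the supports are locally constant and the projections are continuous, jointly in $z$ and the configuration.*

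*Proof.* If $A^i(z)=A$, then $\Pi_iz=P_Vz$ with $V=F_i+\operatorname{span}(v_j:j\in A)$. For $j\notin A$, the linear form $z\mapsto\langle v_j,z-P_Vz\rangle$ is nonzero because $v_j\notin V$. Remove the kernels of these finitely many forms. The inequalities for $j\notin A$ are then strict, and the coefficients for $j\in A$ are positive. Both properties persist under small perturbations, so by (6) the same set $A$ remains the support. ∎

### 4.2. Proof of Propositions 1 and 2

*Proof of Proposition 1.* Work first under $\mathbb P_{T,0}$, with $\sigma=I^{1/2}$ and $Z_T=(TI)^{-1/2}\nabla\mathcal L_T(\vartheta^*)$. Uniformly over $h\in H_1$ with $|h|\le\varepsilon_T\sqrt T$, Assumption 1 gives
$$\mathcal L_T(\vartheta^*+h/\sqrt T)-\mathcal L_T(\vartheta^*)=\tfrac12|Z_T|^2-\tfrac12|Z_T-\sigma(h)|^2+o_{\mathbb P}(|h|^2),\tag{9}$$
$$T^{-1/2}\nabla\mathcal L_T(\vartheta^*+h/\sqrt T)=I^{1/2}\big(Z_T-\sigma(h)\big)+o_{\mathbb P}(|h|).\tag{10}$$
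Let $\hat h^i=\sqrt T(\hat\vartheta^i_T-\vartheta^*)$. By consistency, (9) applies at $\hat h^i$, where its left side is non-negative. Hence $\hat h^i=O_{\mathbb P}(1)$. Comparing $\hat h^i$ with $\sigma^{-1}\Pi_iZ_T$ and using (7), we obtain
$$\sigma(\hat h^i)=\Pi_iZ_T+o_{\mathbb P}(1),\qquad\Lambda_T=\Lambda(Z_T)+o_{\mathbb P}(1).$$

Consider the coefficient of $v_j$ in $\Pi_iZ_T$ and the number $-\langle v_j,Z_T-\Pi_iZ_T\rangle$. By Lemma 1, their maximum converges in law to an almost surely positive variable. When the first is bounded away from zero, $\hat\eta^i_{j,T}>0$ with probability tending to one. When the second is, (10) shows that the $\eta_j$-derivative of the likelihood at the fit is negative, which forces $\hat\eta^i_{j,T}=0$. Thus $A^i_T=A^i(Z_T)$ with probability tending to one.

Finally, (9) is local asymptotic normality. Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6) give contiguity, and convergence of $Z_T$ to $\mathcal N(\sigma(h),\mathrm{Id})$ under $\mathbb P_{T,h}$. The continuous mapping theorem concludes. ∎

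*Proof of Proposition 2.* By (10), the Newton step equals $\vartheta^*+(TI)^{-1/2}Z_T+o_{\mathbb P}(T^{-1/2})$. The quadratic form $\Delta^2$ is given by the inverse of the $\theta$-block of $I^{-1}$. This proves (a).

For (b), use a reduced configuration and write $Z=\mu+\xi$. Suppose $\mu\in C_0$, fix a set $A$, and let $V=\operatorname{span}(v_j:j\in A)$. By (6), $\{A^0=A\}$ is the intersection of an event depending on $P_VZ$ with the independent event that $R=P_{V^\perp}Z$ satisfies $\langle R,v_j\rangle\le0$ for all $j$. Given $A^0=A$ and $R/|R|=\omega$, the density of $|R|$ is proportional to
$$r^{d+m-|A|-1}e^{-r^2/2}e^{r\langle\omega,\mu\rangle}.$$
Since $\langle\omega,\mu\rangle\le0$, the variable $|R|^2$ is conditionally stochastically smaller than $\chi^2(d+\hat z)$. The level follows from $\Lambda\le|R|^2$.

If $\mu\in C_1$, then $\Lambda(\mu)=\operatorname{dist}(\mu,C_0)^2\ge\Delta^2$, so $\sqrt{\Lambda(Z)}\ge\Delta-|\xi|$. The power follows because $|\xi|^2\le q_{d+m}(\alpha)$ with probability $1-\alpha$. ∎

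### 4.3. Proof of Proposition 3

**A law of large numbers.** At $\vartheta^*$, each receiver is an ordinary Hawkes process with branching ratio $1/2$, independent of the process $Y_t=(Y_{j,t})_j$. Use its cluster representation (Hawkes and Oakes, 1974). Cluster sizes have all moments, and the length of a cluster is at most its size. The window count $X_t$ is therefore dominated by a stationary version with all moments, and equals it after an almost surely finite time. This version is ergodic, as is any stationary Poisson cluster process (Daley and Vere-Jones, 2008, Section 12.3). Let $X$ have its marginal law.

The vector $Y_t$ has uniformly bounded moments of each order, and $Y_t$, $Y_{t'}$ are independent when $|t-t'|>2$. Let $Y^x$ have the stationary law obtained by freezing the baselines at $x$. For $t\ge2$, the laws of $Y_t$ and $Y^{t/T}$ are within $O(1/T)$ in total variation, because the baselines are Lipschitz.

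Let $G_1$ and $G_2$ be continuous with polynomial growth. Then, in probability,
$$\frac1T\int_0^TG_1(X_t)G_2(t/T,Y_t)\,dt\to\mathbb EG_1(X)\int_0^1\mathbb EG_2(x,Y^x)\,dx.\tag{11}$$
Indeed, by finite-range dependence, replacing $G_2(t/T,Y_t)$ by its mean causes an error $O(T^{-1/2})$ in $L^2$. That mean is uniformly close to the continuous function $\mathbb EG_2(x,Y^x)$ at $x=t/T$, for $t\geq2$. Approximating this function by step functions and applying the ergodic theorem gives (11).

**A linear parametrisation.** Each intensity that depends on $\vartheta$ is a known function bounded away from zero, plus a term $\langle\psi_l,R_{l,t}\rangle$ with $\psi_l\ge0$. The entries of $R_{l,t}$ are Bernstein polynomials in $t/T$ times window counts, or times $\sum_{j\ge1}Y_{j,t}$ for the hub. For a receiver in (4) there is also an entry $1$, with coefficient $\nu_r-1/2$. The map $\vartheta\mapsto\psi$ is polynomial and has a smooth left inverse.

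Let $\psi$ range over the whole orthant, and write $\psi^*=\psi(\vartheta^*)$. The score at $\psi^*$ consists of the orthogonal martingales $\int R_l\lambda_l^{-1}(dN_l-\lambda_l\,dt)$. By (11), their normalised brackets $T^{-1}\int R_lR_l^\top\lambda_l^{-1}dt$ converge. The limits are positive definite, because $(X,Y^x)$ has a nonsingular covariance matrix for each $x$ and the Bernstein polynomials are linearly independent. The moment bounds give Lyapunov's condition, so the martingale central limit theorem applies (Jacod and Shiryaev, 2003, Chapter VIII).

The Hessian at $\psi^*$ has blocks $-\int R_lR_l^\top\lambda_l^{-2}dN_l$. These differ from minus the brackets by martingales of variance $O(T)$. On the whole orthant, the third derivatives are bounded by a constant times $\sum_l\int|R_l|^3dN_l=O_{\mathbb P}(T)$. Items 2 and 3 of Assumption 1 therefore hold for $\psi$. They transfer to $\vartheta$ by the chain rule, since $T^{-1}\nabla_\psi\mathcal L_T\to0$ uniformly on shrinking neighbourhoods of $\psi^*$.

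With probability tending to one, $\mathcal L_T(\psi)<\mathcal L_T(\psi^*)$ at all points of the orthant at distance $T^{-1/4}$ from $\psi^*$. The log-likelihood is concave in $\psi$, so this inequality holds at all larger distances too. Both fits are therefore consistent. ∎

The proof also identifies the information. With $\lambda_l^x$ denoting the intensity evaluated at the frozen variables $(x,X,Y^x)$,
$$h^\top Ih=\sum_l\int_0^1\mathbb E\Big[\frac{(\partial_h\lambda_l^x)^2}{\lambda_l^x}\Big]dx\quad\text{at }\vartheta^*.\tag{12}$$
It follows that single-receiver networks approximate every configuration.

**Lemma 2.** *Take any reduced configuration and any $\mu\in C_0$. There is a sequence of networks (5) with $m$ sources, and of points $h\in H_0$, along which the $Q_h$-law of $(\Lambda,A^0,A^1)$ converges weakly to the law of $(\Lambda,A^0,A^1)(\mu+\xi)$.*

*Proof.* Identify the ambient space isometrically with $\mathcal P^\circ_{d+m}$ in such a way that $F_1=\mathcal P_d^\circ$. After rescaling, we may assume $\sup|v_j|<1$. Take $f_j=v_j$ in (5).

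The variable $U=X/2$ has mean $\kappa$ and variance proportional to $\kappa$. As $\kappa\to\infty$, we have $U/\kappa\to1$ and $Y_j^x/\kappa\to1+f_j(x)$ in $L^2$, uniformly in $x$. If $h$ perturbs $g$ by $f$ and the interactions by $\eta$, then (12) gives
$$\frac2\kappa\,h^\top Ih=2\int_0^1\mathbb E\,\frac{\big(f(x)U/\kappa+\sum_j\eta_jY_j^x/\kappa\big)^2}{1+U/\kappa}\,dx\ \longrightarrow\ \Big\|f+\sum_j\eta_j(1+f_j)\Big\|^2.$$
The limit is positive definite. In the associated configuration, $F_0$ is the space of constants, and reduction gives back the configuration we started from. Write $\mu=\sum_jb_jv_j$ with $b_j\ge0$, and take $h$ with $f=0$ and $\eta_j=\sqrt{2/\kappa}\,b_j$. Lemma 1 concludes. ∎

### 4.4. Forcing a positive coefficient to zero

Let $\gamma(u)=\mathbb E(\xi_1-u)_+$, where $\xi_1$ is a standard normal variable.

**Lemma 3.** *Consider a configuration whose generating vectors are $e_{rj}$ and*
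$$v_r=b\sum_{j=1}^ne_{rj}+w_r,\qquad1\le r\le J,\quad1\le j\le n,$$
*where $b>0$. Assume that the $e_{rj}$ are orthonormal, and orthogonal to $F_1$ and to $w_1,\dots,w_J$. Let $Z=u\sum_{r,j}e_{rj}+y+\xi$, with $y$ orthogonal to all the $e_{rj}$. Suppose that, for some $t>0$,*
$$\langle w_r,y-P_{F_i}y\rangle\le bn\gamma(u)-t\qquad(r\le J,\ i=0,1).\tag{13}$$
*Then, outside an event of probability at most $2\sum_r\exp(-t^2/(2|v_r|^2))$,*
$$\Pi_iZ=P_{F_i}Z+\sum_{r,j}\langle Z,e_{rj}\rangle_+\,e_{rj}\qquad(i=0,1).\tag{14}$$
*When (14) holds, $A^0=A^1$ and $\Lambda=|P_{F_1\ominus F_0}Z|^2$.*

*Proof.* The right side of (14), call it $\Pi_i'Z$, is the projection of $Z$ onto the smaller cone $F_i+\operatorname{cone}(e_{rj})$. By (6), it equals $\Pi_iZ$ provided that, for every $r$,
$$G_{r,i}:=\langle v_r,Z-\Pi_i'Z\rangle=-b\sum_j\langle Z,e_{rj}\rangle_-+\langle w_r,Z-P_{F_i}Z\rangle\le0.$$
Each $\langle Z,e_{rj}\rangle$ is $\mathcal N(u,1)$, so its negative part has mean $\gamma(u)$. Thus (13) gives $\mathbb EG_{r,i}\le-t$.

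The residual map of a convex projection is $1$-Lipschitz, so $G_{r,i}$ is a $|v_r|$-Lipschitz function of $\xi$. Gaussian concentration gives $\mathbb P(G_{r,i}>0)\le\exp(-t^2/(2|v_r|^2))$, and a union bound proves (14). The last assertion follows because the sum in (14) does not depend on $i$ and is orthogonal to $F_1$. ∎

### 4.5. Proof of Theorem 1

**The information.** Let $U=X/2$, where $X$ is the stationary window count of a receiver at $\vartheta^*$. Its intensity is $1+U$, and $\mathbb EU=1$. The numbers
$$a=\mathbb E\frac1{1+U}\in(0,1),\qquad a'=\min_{s\in\mathbb R}\mathbb E\frac{(U-s)^2}{1+U}>0$$
are absolute constants.

Give each receiver a copy of the Hilbert space of functions $G$ of $(x,U,Y^x)$, with squared norm $\int_0^1\mathbb E[G^2/(1+U)]\,dx$. Write $[G]_r$ for the element $G$ of the $r$-th copy. Give the hub the space $L^2(\omega(x)dx)$, where
$$\omega(x)=\mathbb E\frac{\Sigma^2}{1+x+\Sigma}\le\mathbb E\Sigma=1,\qquad\Sigma=\sum_{j\ge1}Y_j^x.$$
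If $h$ perturbs $(g,\nu,\eta)$ by $(f,\dot\nu,\dot\eta)$, then by (12) we may take
$$\sigma(h)=[f]_{\mathrm{hub}}+\sum_{r=1}^n\Big[\dot\nu_r+f(x)U+\sum_{j=0}^n\dot\eta_{rj}Y_j^x\Big]_r$$
in the orthogonal sum of these spaces. We work in the finite-dimensional image of $\sigma$, and write $\sigma(f)$ when only $g$ is perturbed. The space $F_1$ is spanned by the $[1]_r$ and all the $\sigma(f)$. The space $F_0$ is spanned by the $[1]_r$ and $\sigma(1)$.

Since $\mathbb E[U^2/(1+U)]\le1$,
$$|\sigma(f)|^2\le(n+1)\|f\|^2\le K\|f\|^2.\tag{15}$$
Since $U$ is independent of $Y^x$, conditioning on $Y^x$ in each receiver block gives
$$|\sigma(h)|^2\ge na'\|f\|^2\ge na'\|\theta(h)\|^2.$$
As $n\ge K/3$, these two bounds prove (i).

**The hub and the leaves.** For $j\ge1$, $\operatorname{Cov}(Y_{j,s},Y_{j,t})=(1-|t-s|)_+/n$. Given the leaves, the frozen hub count is Poisson with mean $1+x+\int_{t-1}^t\sum_{j\ge1}Y_{j,s}\,ds$. Hence
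$$\mathbb EY_0^x=2+x,\qquad\operatorname{Var}Y_0^x=2+x+\tfrac23,\qquad\operatorname{Cov}(Y_0^x,Y_j^x)=\frac1{2n}.$$
After rescaling and adding elements of $F_0$, the generators of the cones are
$$e_{rj}=\sqrt{n/a}\,\big[Y_j^x-1/n\big]_r\quad(j\ge1),\qquad v_r=\big[Y_0^x-5/2\big]_r.$$
By independence, the $e_{rj}$ are orthonormal and orthogonal to $F_1$. Moreover,
$$b:=\langle v_r,e_{rj}\rangle=\tfrac12\sqrt{a/n},\qquad|v_r|^2=a\big(\tfrac52+\tfrac23+\tfrac1{12}\big)=\tfrac{13}4a.$$
Thus $v_r=b\sum_je_{rj}+w_r$, where the $w_r$ are orthogonal to one another and to all the $e_{r'j}$, and $|w_r|^2=3a$.

Put $w=\sum_rw_r$ and $\ell(x)=x-1/2$. Since $\mathbb E[U/(1+U)]=1-a$,
$$\langle w,[1]_r\rangle=0,\qquad\langle w,\sigma(f)\rangle=n(1-a)\int_0^1f\ell.$$
In particular $w\perp F_0$, and so $P_{F_1}w\perp F_0$. Taking $f=\ell$ and using (15),
$$|P_{F_1}w|\ge\frac{\langle w,\sigma(\ell)\rangle}{|\sigma(\ell)|}\ge\frac{n(1-a)}{\sqrt{12K}}.\tag{16}$$

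**The two hypotheses.** Set $M=\sqrt n/50$ and $u=bM=\sqrt a/100$. Define $h^0$ and $h^1$ by
$$\sigma(h^0)=M\sum_rv_r=u\sum_{r,j}e_{rj}+Mw,\qquad\sigma(h^1)=u\sum_{r,j}e_{rj}+MP_{F_1}w.$$
The first vector lies in $C_0$ and the second in $C_1$. Hence $h^0\in H_0$ and $h^1\in H_1$.

By (16), $\delta:=M|P_{F_1}w|\ge c_1K$ for an absolute constant $c_1>0$. The vector $MP_{F_1}w$ belongs to $\sigma(\theta(h^1))+F_0$ and is orthogonal to $F_0$. Therefore
$$c_1K\le\delta\le|\sigma(\theta(h^1))|\le\sqrt K\,\|\theta(h^1)\|,$$
which is the first claim in (ii).

**The fits.** We apply Lemma 3 with $J=n$, and with $y=Mw$ or $y=MP_{F_1}w$. Permutations of the receivers act as isometries that preserve $F_0$, $F_1$ and $y$. The left side of (13) therefore does not depend on $r$, and it equals
$$\frac1n\langle w,y-P_{F_i}y\rangle\le\frac{M|w|^2}n=3aM\le0.06\sqrt{an}.$$
Also $\gamma(u)\ge\gamma(0)-u/2>0.39$, so $bn\gamma(u)\ge0.195\sqrt{an}$. Thus (13) holds with $t=0.13\sqrt{an}$, and $t^2/(2|v_r|^2)\ge n/400$. Under each hypothesis, (14) fails with probability at most $2ne^{-n/400}$.

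When (14) holds, the entire output is one fixed function of the projection of $Z$ onto $F_1\oplus\operatorname{span}(e_{rj})$. This projection has the same law under both hypotheses, since $\sigma(h^0)-\sigma(h^1)=M(w-P_{F_1}w)$ is orthogonal to that space. Hence
$$d_{\mathrm{TV}}(Q_{h^0},Q_{h^1})\le4ne^{-n/400},$$
which completes (ii).

Finally, the coordinate of $Z$ in the direction of $P_{F_1}w\in F_1\ominus F_0$ is $\mathcal N(\delta,1)$. It exceeds $\delta/2$ except with probability at most $e^{-\delta^2/8}$. On this event and (14), we have $A^0=A^1$ and $\Lambda\ge c_1^2K^2/4$. This proves (iii). ∎

### 4.6. Proof of Theorem 2

Take an orthonormal basis $\ell_1,\dots,\ell_d,e_0,e_1,\dots,e_n$, with $F_0=\{0\}$ and $F_1=\operatorname{span}(\ell_1,\dots,\ell_d)$. Fix $u>0$ and $\rho\in(0,1)$, and put
$$M=\sqrt{\rho\,n\,u\,\gamma(u)},\qquad b=u/M,\qquad w=\rho\ell_1+\sqrt{1-\rho^2}\,e_0.$$
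Use the generators $e_1,\dots,e_n$ and $v=b\sum_{j\ge1}e_j+w$, and the null mean $\mu=Mv$.

Lemma 3 applies with $J=1$ and $y=Mw$. The left side of (13) is at most $M$, and $bn\gamma(u)=M/\rho$, so we may take $t=M(1/\rho-1)$. As $n\to\infty$, $t$ diverges while $|v|^2=1+u/(\rho\gamma(u))$ stays fixed. Thus (14) holds with probability tending to one.

On that event $A^0=A^1$, and
$$\Lambda=|\rho M\ell_1+P_{F_1}\xi|^2,\qquad\hat z=1+\#\{j\ge1:\langle\xi,e_j\rangle\le-u\}.$$
Let $\bar\Phi$ be the standard normal survival function. Then, in probability, $\hat z\to\infty$ and
$$\Lambda/\hat z\to\rho^3\,u\gamma(u)/\bar\Phi(u).$$
The expansion of Mills' ratio gives $u\gamma(u)/\bar\Phi(u)\to1$ as $u\to\infty$. Choose $\rho$ and $u$ so that the limit exceeds $1-\varepsilon$, and then take $n$ large. The event in the theorem is open in $(\Lambda,A^0,A^1)$. Lemma 2, Propositions 1 and 3, and the portmanteau theorem transfer the bound to a network (5).

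If $\limsup_zt(z,0)/z<1$, then for all small $\varepsilon$ the rule rejects on this event. Taking also $\varepsilon<1-\alpha$ contradicts local level $\alpha$. ∎

### 4.7. Proof of Theorem 3

For the upper bound, use a reduced configuration. The event $\{\hat k=k\}$ depends only on $\xi/|\xi|$, so it is independent of $|\xi|^2\sim\chi^2(d+m)$. It remains to note that $\Lambda\le|\xi|^2$.

For the example, take the orthogonal sum $F_1\oplus\mathbb R^{m-2}\oplus\mathbb Re\oplus\mathbb Re'$, where $F_1=\mathbb R^d$, $F_0=\{0\}$ and $e,e'$ are unit vectors. Let $\ell$ be the first basis vector of $F_1$. Let $\omega_1,\dots,\omega_{m-1}$ be the vertices of a regular simplex centred at the origin of $\mathbb R^{m-2}$. For $\delta,\tau>0$, put $\omega_m=\delta\ell$ and
$$v_j=e+\tau\omega_j\quad(j<m),\qquad v_m=e+\tau\omega_m+\tau^2e'.$$
These vectors are linearly independent modulo $F_1$. Write $\xi=(\zeta,y,t,t')$ and $N(y)=\max_{j<m}\langle\omega_j,y\rangle$. The function $N$ is positive away from the origin, and $\{N<1\}$ is bounded.

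Fix $\delta$ and let $\tau\to0$. We determine the supports for almost every $\xi$.

If $t<0$, then (6) shows that both supports are eventually empty.

If $t>0$, let $j_0$ be the almost surely unique maximiser of $\langle\omega_j,\xi\rangle$ over $j\le m$. In the projection of $\xi$ onto $\mathbb Rv_{j_0}$, the coefficient tends to $t>0$ and the residual $R$ tends to $\xi-te$. For $j\ne j_0$,
$$\langle v_j,R\rangle=\langle v_j-v_{j_0},R\rangle=\tau\langle\omega_j-\omega_{j_0},\xi\rangle+o(\tau)<0.$$
By (6), eventually $A^0=\{j_0\}$, and $\Pi_0\xi\to te$.

For the other fit, first project onto $F_1^\perp$, which replaces $\omega_m$ by $0$. Since $N(y)>0$, the same argument shows that eventually $A^1=\{j_1\}$, where $j_1<m$ attains $N(y)$. Moreover $\Pi_1\xi\to te+\zeta$.

The two supports differ exactly when $j_0=m$. Hence, almost surely,
$$\mathbf 1\{\hat k=1\}\to\mathbf 1\{t>0,\ N(y)<\delta\zeta_1\},\qquad\Lambda\to|\zeta|^2\ \text{ on }\{t>0\}.$$
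The limiting event has positive probability.

Now let $\delta\to0$. With $\mathsf p$ the standard Gaussian density on $\mathbb R^{m-2}$,
$$\delta^{-(m-2)}\,\mathbb P\big(N(y)<\delta\zeta_1\mid\zeta\big)=(\zeta_1)_+^{m-2}\int_{\{N<1\}}\mathsf p(\delta\zeta_1y)\,dy.$$
This increases to a positive constant times $(\zeta_1)_+^{m-2}$. The conditional law of $\zeta$ therefore converges to the law with density proportional to $(\zeta_1)_+^{m-2}e^{-|\zeta|^2/2}$. In polar coordinates, this law gives $|\zeta|^2\sim\chi^2(d+m-2)$.

By Lemma 2 and a diagonal argument, there is a sequence of networks (5) in which the $Q_0$-law of $\Lambda$ given $\hat k=1$ converges to $\chi^2(d+m-2)$. The limit law is continuous, so the distribution functions converge uniformly. Propositions 1 and 3 conclude, since $\Lambda$ has no positive atom. ∎

### 4.8. Proof of Theorem 4

By Proposition 1 and the portmanteau theorem, it suffices to bound the probability of the event $\mathcal R=\{\bar S_{d+\hat k}(\Lambda)\le\alpha\}$ for $Z=\xi$, in a reduced configuration.

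Put $x_0=2\log(1/\alpha)$. The function $1-s+s\log s$ decreases from $1$ to $0$ on $(0,1)$. For $x>x_0$, the equation
$$x(1-s+s\log s)=x_0$$
therefore has a unique solution $s(x)\in(0,1)$. It is smooth and increasing in $x$, and $xs(x)$ increases from $0$ to $\infty$. By the definition of $\bar S$,
$$\mathcal R=\{\Lambda>x_0,\ \ d+\hat k\le\Lambda s(\Lambda)\}.\tag{17}$$
Let $x_1$ solve $x_1s(x_1)=1$, so that $\Lambda\ge x_1$ on $\mathcal R$. Define
$$\tau(x)=1-\sqrt{s(\max(x,x_1))},\qquad\Psi(z)=z-\tau(\Lambda(z))\,D(z).$$
The function $\tau$ is non-increasing and locally Lipschitz, with $0\le\tau\le\tau(x_1)<1$.

By Lemma 1, near almost every $z$ we have $\Pi_i=P_{V_i}$, where $V_i=F_i+\operatorname{span}(v_j:j\in A^i(z))$. By (8), the derivative of $\Psi$ is almost everywhere the symmetric matrix
$$\Psi'(z)=\mathrm{Id}-\tau\,(P_{V_1}-P_{V_0})-2\tau'DD^\top\ \succeq\ \mathrm{Id}-\tau\,(P_{V_0+V_1}-P_{V_0}),$$
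where $\tau$ and $\tau'$ are evaluated at $\Lambda(z)$. The matrix $P_{V_0+V_1}-P_{V_0}$ is an orthogonal projection of rank $d+\hat k$. Hence, almost everywhere,
$$\Psi'\succeq(1-\tau(x_1))\,\mathrm{Id},\qquad\det\Psi'\ge(1-\tau)^{d+\hat k}.$$

The map $\Psi$ is locally Lipschitz. The first inequality passes to its mollifications, and then in the limit gives
$$\langle\Psi(z)-\Psi(z'),z-z'\rangle\ge(1-\tau(x_1))|z-z'|^2.$$
So $\Psi$ is injective. Using (8) again,
$$|z|^2-|\Psi(z)|^2=2\tau\Lambda-\tau^2|D|^2\ge\big(1-(1-\tau)^2\big)\Lambda.$$

On $\mathcal R$ we have $(1-\tau)^2=s$, where $s=s(\Lambda)$. The change of variables formula for injective locally Lipschitz maps now yields
$$1\ge\int_{\mathcal R}\frac{e^{-|\Psi(z)|^2/2}}{(2\pi)^{(d+m)/2}}\det\Psi'(z)\,dz\ge\mathbb E\big[\mathbf 1_{\mathcal R}\,e^{(1-s)\Lambda/2}\,s^{(d+\hat k)/2}\big].$$
By (17) and $s<1$, the last integrand is at least $e^{\Lambda(1-s+s\log s)/2}=1/\alpha$ on $\mathcal R$. Therefore $\mathbb P(\mathcal R)\le\alpha$. ∎
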